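# How Many Runs Does an Unlearning Audit Need? A Three-Halves Law for Gaussian Output Perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unlearning audit runs an algorithm on chosen forget sets and reports a lower confidence bound on its unlearning parameter $\varepsilon$. We determine how large a bound $L$ black-box runs can justify for Gaussian output perturbation of a $d$-dimensional additive model. In this model, $m$ batches shift the weights in unknown independent Gaussian directions, with total squared signal-to-noise ratio $\mu^2$, where $1\le\mu^2\le m\le d$. Up to constant factors and an additive $O(\log 2L)$, the answer is
$$\min\{\mu^2,\ \mu^4L^{3/2}/d\}.$$
Once $L$ exceeds an absolute constant, this value is attained by a new auditor that compares models unlearned from weakly correlated forget sets. The auditor is valid for every algorithm and every $\delta\le0.05$. No valid auditor does better, even adaptively. Consequently, when $\mu^2$ exceeds a large multiple of $\log 2d$, reaching a bound of order $\mu^2$ takes $\Theta((d/\mu^2)^{2/3})$ runs. The overlap audit of Sarmasarkar, Koloskova and Koyejo needs $\Omega(d)$ runs, with any attack that is calibrated before evaluation.

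## 1 Introduction

Machine unlearning aims to make a trained model look as though part of its training data had never been used. A *certified* algorithm promises that the unlearned model is $(\varepsilon,\delta)$-indistinguishable from a reference model built from the retained data alone [5]. An audit tries to refute such a promise by experiment.

Sarmasarkar, Koloskova and Koyejo [14] designed an audit around the fact that one reference must serve all forget sets. They calibrate a membership inference attack, draw random forget sets, and convert the number of correct guesses into a bound $\varepsilon_{\rm LB}$. Their bounds are large for heuristic methods. For noise-adding certified methods they fall far below the nominal $\varepsilon$, and the authors ask how much of this difference is due to the auditor.

We answer that question for the simplest noise-adding method, output perturbation of an additive model. We assume that the auditor can learn the effect of a batch on the weights only by running the algorithm. Each run is a full cycle of training and unlearning, so we count all runs, including those spent on calibration. Let $d$ be the dimension, $m$ the number of candidate batches and $\mu^2$ the squared signal-to-noise ratio, with $1\le\mu^2\le m\le d$. For fixed small $\delta>0$ and large $\mu$, the true parameter has order $\mu^2$. Our contributions are as follows.

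- **Auditor.** We give an audit that guesses no memberships and is valid for every $\delta\le0.05$ (Theorem 4.2). If the effects of the batches are spread over many directions and $L$ exceeds a constant, it certifies order $\min\{\mu^2,\mu^4L^{3/2}/d\}$, less an additive constant (Theorem 4.3).
- **Matching limit.** For independent Gaussian directions, no valid auditor improves on this by more than a constant factor and an additive $O(\log 2L)$. This holds for adaptively chosen forget sets and arbitrary statistics (Theorem 5.1).
- **Separation.** On the same instance, the overlap audit of [14] certifies only $O(\mu^2\sqrt{L/d}+\log 2L)$, with any attack calibrated before evaluation (Theorem 5.2). For $\mu^2=m=d$, it needs $\Omega(d)$ runs to reach a bound that our auditor reaches in a constant number.

## 2 Related work

The closest work is [14], which adapts the one-run privacy audit of Steinke, Nasr and Jagielski [15] to unlearning. Its main test assumes $\delta=0$, and its authors note that their extension to $\delta>0$ becomes vacuous for large pools. Keinan et al. [8] and Xiang et al. [17] study the limits of guess-based one-run audits of single-record privacy. Koskela [10] gives a distribution-free audit that selects rejection regions on one sample and evaluates them on another. Our auditor never constructs such a region, and our limit covers every valid use of the runs.

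Haghifam, Smith and Ullman [7] bound the number of population samples that a membership attack needs. Their lower bound, like ours, hides noise in directions that the attacker cannot learn. Gilbert and McMillan [4] show that privacy is hard to verify, and McAllester and Stratos [12] show that distribution-free lower bounds on divergence from independent samples are at most logarithmic in the sample size. We obtain polynomially large bounds because the auditor chooses the inputs and can correlate them.

Our auditor combines two known ideas. The first is strong data processing [1], which shows that detecting a correlation $\rho$ requires order $\rho^{-2}$ bits of communication [6]; see also the gap-Hamming lower bound [2]. The second is that the accuracy of a linear predictor can be estimated from too few samples to learn it, as shown by Dicker [3] and by Kong and Valiant [9]. The scale $d/n^{3/2}$ already occurs in the error bounds of [9], under distributional assumptions that an audit cannot make. Our impossibility proof compares a Gaussian matrix with a product of low inner dimension. Li and Woodruff [11] study that comparison when the whole matrix is observed, whereas we need it under noisy adaptive queries.

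## 3 Problem setup

### 3.1 Certified unlearning

Fix a retain set, an initial model, a shuffling order and $m$ candidate batches. For $s\in\{\pm1\}^m$, train on the retain set together with the batches $\{j:s_j=+1\}$, and then unlearn those batches. Let $P_s$ be the law of the resulting weights in $\mathbb R^d$. We identify the algorithm with the family $(P_s)$.

**Definition 3.1.** The family $(P_s)$ is *$(\varepsilon,\delta)$-certified* if there is a law $Q$ such that, for all $s$ and all events $E$,
$$P_s(E)\le e^\varepsilon Q(E)+\delta,\qquad Q(E)\le e^\varepsilon P_s(E)+\delta .$$

This is the requirement of [14, Definition 3.3] at the fixed retain set.

### 3.2 Threat model

An *$L$-run auditor* chooses at most $L$ sign vectors, possibly at random and adaptively. For each chosen $s$ it sees a fresh sample from $P_s$. It then outputs $\varepsilon_{\rm LB}\ge0$.

**Definition 3.2.** An auditor is *$\delta$-valid* if $\Pr[\varepsilon_{\rm LB}>\varepsilon]\le0.05$ for every $\varepsilon\ge0$ and every $(\varepsilon,\delta)$-certified family.

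Every $\delta$-valid auditor is $0$-valid.

### 3.3 Gaussian output perturbation

Suppose that training minimises $\frac12\|\theta\|^2-\sum_z\langle\theta,\phi(z)\rangle$, where the feature map $\phi$ is internal to the algorithm, and that unlearning adds standard Gaussian noise. Then
$$P_s=\mathcal N(\theta_0+As,\ I_d).\tag{1}$$
Column $j$ of $A\in\mathbb R^{d\times m}$ is half the feature sum of batch $j$, and $\theta_0$ does not depend on $s$. Throughout, we assume $1\le\mu^2\le m\le d$. The auditor knows $\mu,m,d$ but not $A$.

We call $A$ *spread* if $\|A\|\le3\mu/\sqrt m$ and $\|A\|_F\ge\mu/2$. In the *random instance*, $\theta_0=0$ and the entries of $A$ are independent $\mathcal N(0,\mu^2/(dm))$ variables, drawn once before the audit. This matrix is spread with probability $1-O(1/d)$.

For spread $A$ we have $\|As\|\le3\mu$. The reference $\mathcal N(\theta_0,I)$ therefore certifies (1) with $\varepsilon=\frac92\mu^2+3\mu\sqrt{2\log(1/\delta)}$. Define
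$$\varepsilon_\star(L):=\min\Big\{\mu^2,\ \frac{\mu^4L^{3/2}}{d}\Big\}.$$

For matrices, $\|\cdot\|$ is the operator norm. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants.

## 4 The algorithm

The auditor draws a random *anchor* forget set and several *probe* forget sets. Each probe leans slightly towards the anchor or away from it. Under a strong unlearning guarantee, a probe's model cannot reveal the direction of the lean. The auditor tests whether some rule could read off that direction, without learning the rule.

**Setup.** The parameters are an integer $n\ge200$, a correlation $\rho\in(0,1]$ and a radius $R>0$. A *$\rho$-copy* of $s$ is obtained by flipping each coordinate independently with probability $(1-\rho)/2$.

A *centred run* on $s$ is a sample from $P_s$ minus the output of an independent run on a fresh uniform sign vector. Centring is a post-processing that does not depend on $s$, so it preserves Definition 3.1.

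**Audit procedure.** The following procedure makes $6n$ runs, all chosen in advance.

1. Draw a uniform anchor $s\in\{\pm1\}^m$ and uniform labels $b\in\{\pm1\}^n$. For each $i\le n$, let $Y_i$ be a centred run on an independent $\rho$-copy of $b_is$. Put $Y=[Y_1,\dots,Y_n]$.
2. Make $2n$ centred runs $X_1,X_1',\dots,X_n,X_n'$ on $s$. Set $v_\ell=Y^\top X_\ell/R$ and $v'_\ell=Y^\top X'_\ell/R$. Replace any of these vectors by zero if its norm exceeds $1$.
3. Compute $p=\frac1n\sum_\ell v_\ell$, $p'=\frac1n\sum_\ell v'_\ell$ and $a=\langle b,p\rangle/\sqrt n$. Check that
$$\text{(i) }\sum_\ell\langle v_\ell,v'_\ell\rangle^2\le1,\qquad \text{(ii) }a\ge1000\,n^{-3/4},\qquad \text{(iii) }\langle p,p'\rangle\le1.1\,a^2 .$$
4. If all three checks pass, output $\varepsilon_{\rm LB}=\max\{0,(5000\rho^2)^{-1}-1\}$. Otherwise output $0$.

### 4.1 Reduction to predicting one bit

Let $P^\rho_s$ be the law of a run on a $\rho$-copy of $s$.

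**Lemma 4.1.** If $(P_s)$ is $(\varepsilon,\delta)$-certified and $s$ is uniform, then for every $t>0$,
$$\Pr_s\big[\mathrm{TV}(P^\rho_s,P^\rho_{-s})>t+2\delta\big]\le\frac{2\rho^2(\varepsilon+\delta)}{t^2}.$$

*Proof.* Replace each $P_s$ by $\min(P_s,e^\varepsilon Q)$, and distribute the missing mass according to $Q$. This moves $P_s$ by at most $\delta$ in total variation, and the new law is at most $e^{\varepsilon+\delta}Q$. It suffices to prove the bound for the new family without the term $2\delta$.

Let $S$ be a $\rho$-copy of $s$, and let $Y\sim P_S$. Then $I(S;Y)\le\mathbb E\,\mathrm{KL}(P_S\|Q)\le\varepsilon+\delta$.

We recall the proof of strong data processing. The information that an observation carries about a uniform sign is the expectation of $\psi$ at the posterior mean, where $\psi(x)=\sum_{i\ge1}x^{2i}/(2i(2i-1))$. This function satisfies $\psi(\rho x)\le\rho^2\psi(x)$. Since $s$ is obtained from $S$ by flips independent of $(S,Y)$,
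$$I(s;Y)=\sum_jI(s_j;Y,s_{<j})\le\sum_jI(s_j;Y,S_{<j})\le\rho^2\sum_jI(S_j;Y,S_{<j})=\rho^2I(S;Y).$$

Let $\bar P$ be the law of $Y$. Pinsker's inequality and the triangle inequality give
$$\mathrm{TV}(P^\rho_s,P^\rho_{-s})^2\le\mathrm{KL}(P_s^\rho\|\bar P)+\mathrm{KL}(P_{-s}^\rho\|\bar P).$$
The right side has mean $2I(s;Y)$. Markov's inequality finishes the proof. ∎

### 4.2 Lower bound on $\varepsilon$ from inner products

**Theorem 4.2 (Validity).** For all $n\ge200$, $\rho\in(0,1]$ and $R>0$, the auditor is $\delta$-valid for every $\delta\le0.05$.

**Theorem 4.3 (Power).** There are absolute constants $c,L_0>0$ with the following property. For $L\ge L_0$, one can choose $n\le L/6$, $\rho$ and $R$, depending only on $(\mu,d,L)$, so that
$$\varepsilon_{\rm LB}\ge c\,\varepsilon_\star(L)-1$$
with probability at least $0.95$ on (1), for every $\theta_0$ and every spread $A$. On the random instance, the same bound holds with probability at least $0.9$.

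The proofs are in Appendices A and B. Theorem 4.2 makes no assumption about the form of the audited algorithm.

**Remark 4.4 (The exponent $3/2$).** The anchor runs have an unknown mean $\theta=As$. The ideal scores $\langle Y_i,\theta\rangle$ have signal of order $\rho\mu^2b_i$ and noise of order $\mu$, so they predict the labels when $\rho^{-2}\ll\mu^2$. The vector of ideal scores then has squared norm of order $n\rho^2\mu^4$. Check (iii) estimates this squared norm from two independent halves of the anchor runs, with error of order $d/\sqrt n$. The estimate is informative when $\rho^{-2}\ll\mu^4n^{3/2}/d$. Estimating each score separately would cost a factor $\sqrt n$.

## 5 Limits on auditors

### 5.1 Arbitrary auditors

**Theorem 5.1.** There is an absolute constant $C$ such that, for every $L\ge1$, every $0$-valid adaptive $L$-run auditor satisfies
$$\varepsilon_{\rm LB}\le C\big(\varepsilon_\star(L)+\log2L\big)$$
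with probability at least $0.9$ on the random instance. The probability is over $A$, the runs and the auditor's coins.

The proof, in Appendix C, constructs a better-certified algorithm that the auditor cannot distinguish from the real one. That algorithm looks at only $k\asymp(1+\varepsilon_\star)\sqrt L$ sampled coordinates of $s$. It adds noise to them *before* embedding them in $\mathbb R^d$, so the noise lies in the directions that carry the signal. It then slightly reduces the ambient noise to compensate.

### 5.2 Calibrated overlap auditors

A *calibrated overlap auditor* first makes calibration runs, possibly adaptively. It then chooses a grouping of the batches and a guess budget, and performs the evaluation runs of [14, Algorithm 1]. Each guess may be any randomised function of the calibration data and the current unlearned model. The overlap scores are converted into $\varepsilon_{\rm LB}$ by the mean or median test of [14, Lemma 4.2], at level $0.05$.

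Both instantiations in [14] have this form. Attacks that make further runs after seeing the evaluated model are covered by Theorem 5.1, but not by the next theorem.

**Theorem 5.2.** There is an absolute constant $C$ such that every calibrated overlap auditor with $L$ runs in total satisfies
$$\varepsilon_{\rm LB}\le C\big(\mu^2\sqrt{L/d}+\log2L\big)$$
with probability at least $0.9$ on the random instance.

The proof is in Appendix D.

### 5.3 Comparison of the number of runs

**Corollary 5.3.** There are absolute constants $c_1,C_1>0$ such that the following holds whenever $C_1\log2d\le\mu^2\le m\le d$ and $0\le\delta\le0.05$. Consider the goal of reporting $\varepsilon_{\rm LB}\ge c_1\mu^2$ with probability at least $1/2$ on the random instance.

1. The least number of runs with which a $\delta$-valid auditor achieves this goal is $\Theta\big((d/\mu^2)^{2/3}\big)$.
2. Every calibrated overlap auditor that achieves it makes $\Omega(d)$ runs.

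*Proof.* Take $c_1=c/2$ and $C_1$ large. With $L=\lceil\max\{L_0,(d/\mu^2)^{2/3}\}\rceil$, Theorem 4.3 gives $\varepsilon_{\rm LB}\ge c\mu^2-1\ge c_1\mu^2$.

For the two lower bounds we may assume $L\le d$, so that $C\log2L\le c_1\mu^2/2$. Theorem 5.1 then forces $\mu^4L^{3/2}/d\gtrsim\mu^2$, and Theorem 5.2 forces $\sqrt{L/d}\gtrsim1$. ∎

## 6 Conclusion

For Gaussian output perturbation with unknown random batch directions and $1\le\mu^2\le m\le d$, we have determined what $L\ge L_0$ runs can certify, up to constants and an additive logarithm. Correlated forget sets attain this limit. Improving the calibrated attack inside the overlap audit cannot do so in general.

Our constants are large, and we make no claim about performance on neural networks. The impossibility results assume that the auditor has no side information about $A$, which the gradients or logits of the forget examples may supply in practice. Quantifying the value of such information, and finding the optimal constants, remain open.

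## References

[1] R. Ahlswede and P. Gács. Spreading of sets in product spaces and hypercontraction of the Markov operator. *Annals of Probability*, 1976.

[2] A. Chakrabarti and O. Regev. An optimal lower bound on the communication complexity of gap-Hamming-distance. *STOC*, 2011.

[3] L. Dicker. Variance estimation in high-dimensional linear models. *Biometrika*, 2014.

[4] A. Gilbert and A. McMillan. Property testing for differential privacy. *Allerton*, 2018.

[5] C. Guo, T. Goldstein, A. Hannun and L. van der Maaten. Certified data removal from machine learning models. *ICML*, 2020.

[6] U. Hadar, J. Liu, Y. Polyanskiy and O. Shayevitz. Communication complexity of estimating correlations. *STOC*, 2019.

[7] M. Haghifam, A. Smith and J. Ullman. The sample complexity of membership inference and privacy auditing. arXiv:2508.19458, 2025.

[8] A. Keinan, M. Shenfeld and K. Ligett. How well can differential privacy be audited in one run? *NeurIPS*, 2025.

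[9] W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.

[10] A. Koskela. $f$-differential privacy auditing without distributional assumptions. arXiv:2612.15603, 2026.

[11] Y. Li and D. Woodruff. The product of Gaussian matrices is close to Gaussian. arXiv:2108.09887, 2021.

[12] D. McAllester and K. Stratos. Formal limitations on the measurement of mutual information. *AISTATS*, 2020.

[13] I. Nourdin and G. Peccati. *Normal Approximations with Malliavin Calculus*. Cambridge University Press, 2012.

[14] S. Sarmasarkar, A. Koloskova and S. Koyejo. Auditing of unlearning algorithms. arXiv:2607.05898, 2026.

[15] T. Steinke, M. Nasr and M. Jagielski. Privacy auditing with one (1) training run. *NeurIPS*, 2023.

[16] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027, 2010.

[17] Z. Xiang, T. Wang and D. Wang. Privacy audit as bits transmission: (im)possibilities for audit by one run. *USENIX Security*, 2025.

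## Appendix A. Proof of Theorem 4.2

Let $(P_s)$ denote the family of centred runs, and suppose that it is $(\varepsilon,\delta)$-certified with $\delta\le0.05$. The output can exceed $\varepsilon$ only if $\varepsilon+\delta\le(5000\rho^2)^{-1}$. We assume this and bound the probability that all three checks pass.

**No rule predicts the labels.** By Lemma 4.1 with $t=0.2$, we have $\mathrm{TV}(P_s^\rho,P_{-s}^\rho)\le0.3$ except on a set of anchors of probability at most $0.01$. Fix an anchor outside that set. The Bayes rule for predicting $b_i$ from $Y_i$ then has accuracy at most $0.65$.

Given $(s,Y)$, the labels are independent, and the posterior of $b_i$ depends only on $(s,Y_i)$. Hence the number of labels correctly predicted by any function of $(s,Y)$ is stochastically dominated by $\mathrm{Bin}(n,0.65)$. By Hoeffding's inequality, it reaches $0.8n$ with probability at most $e^{-0.045n}<0.01$.

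**Passing the checks implies that such a rule exists.** Condition on $(s,b,Y)$. The vectors $v_\ell,v'_\ell$ are then i.i.d. with norm at most $1$. Their mean $\bar v$ and second moment $\Sigma=\mathbb E\,v_1v_1^\top$ are functions of $(s,Y)$ alone.

Suppose first that $n\|\Sigma\|_F^2>10$. The summands in (i) are independent, lie in $[0,1]$ and have mean $\|\Sigma\|_F^2$. Since $e^{-x}\le1-(1-1/e)x$ on $[0,1]$, check (i) passes with probability at most $e\cdot e^{-10(1-1/e)}<0.01$.

Otherwise $\|\Sigma\|_F/n\le\omega:=4n^{-3/2}$. The statistic $a$ has mean $\bar a=\langle b,\bar v\rangle/\sqrt n$ and variance at most $\omega$. The statistic $\langle p,p'\rangle$ has mean $\|\bar v\|^2$ and variance at most $2\omega\|\bar v\|^2+\omega^2$. By Chebyshev's inequality, with probability at least $0.98$,
$$\bar a\ge a-10\sqrt\omega,\qquad \langle p,p'\rangle\ge\|\bar v\|^2-15\sqrt\omega\,\|\bar v\|-10\omega .$$
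Check (ii) says that $a\ge500\sqrt\omega$. If (ii) and (iii) pass, these inequalities give $\bar a\ge0.98a>0$ and $\|\bar v\|\le1.07a$. Thus $\langle b,\bar v\rangle>0.9\sqrt n\,\|\bar v\|$. By Cauchy–Schwarz,
$$\langle b,\bar v\rangle\le\#\{i:b_i\bar v_i>0\}^{1/2}\,\|\bar v\|.$$
So $\operatorname{sign}(\bar v)$, which is a function of $(s,Y)$, predicts more than $0.81n$ labels correctly.

Altogether, the checks pass with probability at most $0.01+0.01+0.02<0.05$. ∎

## Appendix B. Proof of Theorem 4.3

**Parameters.** We choose large absolute constants $K_1$, $K_2$ and $L_0$, in that order, so that $n=\lfloor L/6\rfloor\ge\max\{200,K_2\}$. Implied constants in this proof do not depend on them. Put
$$D=\max\{d,\mu^2n^{3/2}\},\qquad R^2=K_1nD,\qquad \rho^2=\min\{1,K_2/\varepsilon_\star(n)\}.$$
Then $\varepsilon_\star(n)=\mu^4n^{3/2}/D$ and $\varepsilon_\star(L)\le19\,\varepsilon_\star(n)$. Take $c=1/(19\cdot5000K_2)$.

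If $\varepsilon_\star(n)<K_2$, the claimed bound is negative and there is nothing to prove. Otherwise $d\ge m\ge\mu^2\ge K_2$, and it suffices to show that the checks pass. In this case the random instance is spread with probability at least $0.99$, so we need only treat a fixed spread $A$.

**The anchor.** Let $\theta=As$, so that $\|\theta\|\le3\mu$. The variable $\|\theta\|^2$ has mean $\|A\|_F^2\ge\mu^2/4$ and variance at most $2\|A^\top A\|_F^2\lesssim\mu^4/m$. Thus $\|\theta\|^2\ge\mu^2/8$ except with probability $O(1/K_2)$. Fix such an anchor and put
$$\lambda=\sqrt n\,\rho\|\theta\|^2,\qquad\text{so that}\qquad\lambda^2\asymp K_2D/\sqrt n .$$

**The probes.** A centred run on $S$ equals $AS+N$, where $N=\sqrt2\,z-AS^\circ$ with $z$ standard Gaussian and $S^\circ$ uniform. Since $\|A\|\le3$, the covariance $2I+AA^\top$ of $N$ is at most $11I$. Write
$$w:=Y^\top\theta=\rho\|\theta\|^2b+e .$$
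Given $b$, each $e_i$ has mean zero and variance at most $20\|\theta\|^2$. Hence $\mathbb E\|e\|^2\lesssim n\mu^2\le D/\sqrt n$.

We can also write $Y=M+\sqrt2Z$, where $Z$ is standard Gaussian and the columns of $M$ have norm at most $6\mu$. The triangle inequality for the Schatten 4-norm gives
$$\|Y^\top Y\|_F\lesssim n\mu^2+\|Z^\top Z\|_F,\qquad \mathbb E\|Z^\top Z\|_F^2=nd(n+d+1)\lesssim nD^2 .$$
Let $G=Y^\top(2I+AA^\top)Y$. By Markov's inequality, with probability at least $0.99$,
$$\|e\|^2\lesssim\lambda^2/K_2,\qquad\|G\|_F\lesssim\sqrt n\,D.\tag{2}$$
Fix $(b,Y)$ satisfying (2). Since $n\ge K_2$, we have $\|w\|^2\lesssim\lambda^2\lesssim\sqrt nD$.

**The anchor runs.** We first analyse the vectors before truncation. They satisfy $Rv_\ell=w+g_\ell$, where $g_\ell=Y^\top N_\ell$ has mean zero and covariance $G$. The same holds for $v'_\ell$.

The variable $\|g_\ell\|^2$ is a quadratic form in independent Gaussians and signs. Its mean is $\operatorname{tr}G\lesssim nD$, and its variance is at most $2\|G\|_F^2\lesssim nD^2$. For large $K_1$, Chebyshev's inequality and a union bound show that no vector is truncated, except with probability $O(K_1^{-2})$.

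The sum in (i) has mean $n\|ww^\top+G\|_F^2/R^4\lesssim K_1^{-2}$. So (i) fails with probability $O(K_1^{-2})$.

By (2), $\|G\|_F/n\lesssim\lambda^2/K_2$. It follows that $Ra$ has mean within $\|e\|$ of $\lambda$ and variance $O(\lambda^2/K_2)$. Likewise, $R^2\langle p,p'\rangle$ has mean $\|w\|^2$ and variance $O(\lambda^4/K_2)$. With probability at least $0.99$, therefore,
$$Ra=\lambda\big(1+O(K_2^{-1/2})\big),\qquad R^2\langle p,p'\rangle=\lambda^2\big(1+O(K_2^{-1/2})\big).$$
For large $K_2$ this gives (iii). It also gives (ii), because $\lambda^2/R^2\asymp(K_2/K_1)n^{-3/2}$. The total failure probability is $0.02+O(K_1^{-2}+K_2^{-1})\le0.05$. ∎

## Appendix C. Proof of Theorem 5.1

We use two standard facts. For a standard Gaussian $p\times q$ matrix $Z$ and each fixed $j$, Gaussian singular value bounds [16, Corollary 5.35] give
$$(\mathbb E\|Z\|^j)^{1/j}\lesssim\sqrt p+\sqrt q,\qquad(\mathbb E\|Z^\top Z-pI\|^j)^{1/j}\lesssim\sqrt{pq}+q.\tag{3}$$
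For a standard Gaussian vector $z$, the Poincaré inequality states that $\operatorname{Var}f(z)\le\mathbb E\|\nabla f(z)\|^2$. See [13] for this inequality and for Gaussian interpolation.

### C.1 Two lemmas

**Lemma C.1.** Suppose that $P_s$ is obtained by applying one fixed randomised map to a sample from $\mathcal N(\theta_s,I)$, where $\|\theta_s\|\le\nu$ for all $s$. Then every $0$-valid $L$-run auditor satisfies
$$\Pr[\varepsilon_{\rm LB}>\nu^2+\log(200L)+1]\le0.06 .$$

*Proof.* Let $\alpha=1/(200L)$, $\varepsilon_1=\nu^2+\log(1/\alpha)$ and $Q=\mathcal N(0,I)$. Under $\mathcal N(\theta_s,I)$, the log-likelihood ratio against $Q$ has law $\mathcal N(\|\theta_s\|^2/2,\|\theta_s\|^2)$. It exceeds $\varepsilon_1$ with probability at most $\alpha$.

Delete that event, multiply the remaining measure by $1-\alpha$, and distribute the missing mass according to $Q$. This moves the law by at most $2\alpha$. The new density with respect to $Q$ lies in $[\alpha,e^{\varepsilon_1}+1]$. After the fixed map is applied, the new family is therefore $(\varepsilon_1+1,0)$-certified. The two audits can be coupled to agree except with probability $2\alpha L=0.01$. ∎

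The next lemma is what allows us to handle adaptive auditors. For functions of $Z\in\mathbb R^{d\times L}$, define
$$\mathcal D_{ab}=\sum_{i=1}^d\frac{\partial^2}{\partial Z_{ia}\,\partial Z_{ib}} .$$

**Lemma C.2.** Let $L\le d$, and let $Z=[z_1,\dots,z_L]$ be standard Gaussian with density $\varphi$. Let $J=J(Z)$ be a symmetric $L\times L$ matrix with $\|J\|_F\le\beta$. Suppose that, for each $t$, its leading $t\times t$ block $J_t$ depends only on $z_1,\dots,z_{t-1}$. Then
$$H:=\frac1{\varphi(Z)}\sum_{a,b,c=1}^LJ_{ab}\,(\mathcal D_{ac}\mathcal D_{cb}\varphi)(Z)\qquad\text{satisfies}\qquad\mathbb EH^2\lesssim d^2L\beta^2 .$$

*Proof.* Let $H_t$ be the part of the sum with $a,b,c\le t$. It depends only on $Z_t=[z_1,\dots,z_t]$. Each term of $H_t-H_{t-1}$ contains a derivative of $\varphi$ in $z_t$, and its coefficient does not depend on $z_t$. Such a term has conditional mean zero, so $(H_t)$ is a martingale with $H_0=0$.

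Put $T_t=Z_t^\top Z_t-dI$. Then $\mathcal D_{cb}\varphi=(T_t)_{cb}\varphi$ for $b,c\le t$. Applying $\mathcal D_{ac}$ and summing gives
$$H_t=\operatorname{tr}\Big(J_t\big[T_t^2-(t+2)T_t-(\operatorname{tr}T_t+d(t+1))I\big]\Big),$$
and hence
$$\nabla_{z_t}H_t=2Z_t\big[J_tT_t+T_tJ_t-(t+2)J_t-(\operatorname{tr}J_t)I\big]e_t .$$
Apply the Poincaré inequality in $z_t$, conditionally on the earlier columns. Since $\|Z_t\|\le\|Z\|$ and $\|T_t\|\le\|T_L\|$, we obtain
$$\mathbb EH^2\lesssim\sum_{t=1}^L\mathbb E\Big[\|Z\|^2\Big(\|J_tT_te_t\|^2+(\|T_L\|^2+L^2)\|J_te_t\|^2+(\operatorname{tr}J_t)^2\Big)\Big].$$

We have $\sum_t\|J_te_t\|^2\le\beta^2$ and $(\operatorname{tr}J_t)^2\le L\beta^2$. By (3) and $L\le d$, the last two terms contribute $O(d^2L\beta^2)$.

For the first term, let $J_t^-$ consist of the first $t-1$ columns of $J_t$. Then
$$J_tT_te_t=J_t^-Z_{t-1}^\top z_t+(\|z_t\|^2-d)J_te_t .$$
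Given the earlier columns, the first summand is a centred Gaussian vector whose norm has fourth moment at most $3\beta^4\|Z_{t-1}\|^4$. Also $\mathbb E(\|z_t\|^2-d)^4\lesssim d^2$. Thus $\mathbb E\|J_tT_te_t\|^4\lesssim d^2\beta^4$. By Cauchy–Schwarz, the first term contributes $O(d^2\beta^2)$ for each $t$. ∎

### C.2 The indistinguishable algorithm

Put $\kappa=\mu^2/d$ and $x=s/\sqrt m$. In the random instance, $As=\sqrt\kappa\,W_0x$ for a standard Gaussian $d\times m$ matrix $W_0$. Write $\varepsilon_\star=\varepsilon_\star(L)$.

If $\kappa L^{3/2}>1/2$, then $\varepsilon_\star\ge\mu^2/2$. By (3), $\max_s\|As\|\lesssim\mu$ with probability $0.99$, and Lemma C.1 proves the theorem.

From now on assume $\kappa L^{3/2}\le1/2$. Then $L\le d$ and $\varepsilon_\star=d\kappa^2L^{3/2}$. Let $K$ be a large absolute constant, on which implied constants will not depend. Define
$$k=\big\lceil K(1+\varepsilon_\star)\sqrt L\,\big\rceil,\qquad\gamma=\kappa\sqrt L,\qquad\sigma^2=1-\gamma,\qquad\eta=\frac\gamma k,\qquad\nu^2=\frac\kappa\eta=\frac k{\sqrt L}.$$
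These choices give
$$\gamma L\le\tfrac12,\qquad k\ge K\sqrt L,\qquad\frac{d\kappa^2L^2}k=\frac{d\gamma^2L}k=\frac{\varepsilon_\star}{\nu^2}\le\frac1K.\tag{4}$$

Before the audit, draw independent uniform indices $i_1,\dots,i_k\in[m]$ and independent standard Gaussian $d\times k$ matrices $W,W'$. Let $u(s)=(s_{i_1},\dots,s_{i_k})/\sqrt k$, which is a unit vector. Write $x_t,u_t$ for the vectors associated with the $t$-th query. With fresh standard Gaussians $z_t\in\mathbb R^d$ and $\xi_t\in\mathbb R^k$, consider four ways to answer that query:
$$\begin{aligned}
\mathsf H_0:&\quad y_t=\sqrt\kappa\,W_0x_t+z_t,\\
\mathsf H_1:&\quad y_t=\sqrt\kappa\,Wu_t+z_t,\\
\mathsf H_2:&\quad y_t=\sqrt\kappa\,Wu_t+\sqrt\eta\,W'\xi_t+\sigma z_t,\\
\mathsf H_3:&\quad y_t=\sqrt\eta\,W(\nu u_t+\xi_t)+\sigma z_t .
\end{aligned}$$
Experiment $\mathsf H_0$ is the random instance. Given $W$ and the indices, $\mathsf H_3$ is a fixed post-processing of $\mathcal N(\nu u(s),I_k)$. Lemma C.1 applies to it, with $\nu^2\le K(1+\varepsilon_\star)+1$.

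It remains to show that the transcripts of $\mathsf H_0$ and $\mathsf H_3$ are within total variation $0.04$ for large $K$. We may fix the auditor's coins, so that each query is a function of the earlier answers. Let $X,U,\Xi,Y,Z$ be the matrices with columns $x_t,u_t,\xi_t,y_t,z_t$.

**Sampling the coordinates: $\mathsf H_0$ versus $\mathsf H_1$.** Fix the indices. For the first $t$ queries, put $\Sigma=I+\kappa X^\top X$ and $\Sigma'=I+\kappa U^\top U$. Let $\Sigma_-$ be the leading $(t-1)\times(t-1)$ block of $\Sigma$, and let $g$ be its last column above the diagonal. Under $\mathsf H_0$, the law of $y_t$ given the past is $\mathcal N(Y_{<t}a,vI)$, where
$$a=\Sigma_-^{-1}g,\qquad v=1+\kappa-g^\top a\ge1 .$$
Under $\mathsf H_1$ the same holds with primes. Adaptivity does not affect these formulas, because the queries are determined by the past answers. Each of $a,a',g,g'$ has norm at most $\kappa\sqrt L\le1$.

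Let $\tau_t=\|g'-g\|+\kappa\sqrt L\,\|\Sigma'_--\Sigma_-\|_F$. The identities
$$a'-a=(\Sigma'_-)^{-1}\big(g'-g-(\Sigma'_--\Sigma_-)a\big),\qquad v-v'=(g'-g)^\top a'+g^\top(a'-a)$$
give $\|a'-a\|\le\tau_t$ and $|v'-v|\le2\tau_t$. The divergence between the two conditional laws is therefore at most
$$\tfrac12\|Y_{<t}(a'-a)\|^2+\tfrac d2(v'-v)^2\lesssim(\|Y\|^2+d)\,\tau_t^2 .$$

For fixed queries, $\langle u_i,u_j\rangle$ is an average of $k$ independent signs with mean $\langle x_i,x_j\rangle$. Averaging over the indices and using $\kappa L\le1$ gives $\mathbb E\tau_t^2\lesssim\kappa^2L/k$. Under $\mathsf H_0$ the transcript is independent of the indices, and
$$\mathbb E\|Y\|^2\lesssim\kappa L\,\mathbb E\|W_0\|^2+\mathbb E\|Z\|^2\lesssim d.$$
By convexity and the chain rule, $\mathrm{KL}(\mathsf H_0\|\mathsf H_1)\lesssim d\kappa^2L^2/k$. Pinsker's inequality and (4) yield
$$\mathrm{TV}(\mathsf H_0,\mathsf H_1)\lesssim K^{-1/2}.\tag{5}$$

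**Adding low-rank noise: $\mathsf H_1$ versus $\mathsf H_2$.** The two transcripts are the same function of $W$, the indices and an independent noise matrix. It is enough to compare the noise matrices $Z$ and $\sqrt\eta\,W'\Xi+\sigma Z$. Given $\Xi$, the latter has independent rows with law $\mathcal N(0,I+\Delta)$, where $\Delta=\gamma(\Xi^\top\Xi/k-I)$.

Let $\mathcal G$ be the event that
$$\|\Delta\|_F^2\le\sqrt K\,\frac{\gamma^2L^2}k,\qquad\|\Delta\|^2\le\sqrt K\,\gamma^2\Big(\frac Lk+\frac{L^2}{k^2}\Big).$$
We have $\mathbb E\|\Delta\|_F^2=\gamma^2L(L+1)/k$. Together with (3) and Markov's inequality, this gives $\Pr[\mathcal G^c]\lesssim K^{-1/2}$. On $\mathcal G$, (4) gives $\|\Delta\|_F^2\le K^{-1/2}$.

Let $\Lambda_\Xi$ be the conditional likelihood ratio against $Z$, and let $\Lambda=\mathbb E_\Xi[1_{\mathcal G}\Lambda_\Xi]$. With primes denoting an independent copy of $\Xi$, Gaussian integration gives
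$$\mathbb E\Lambda(Z)^2=\mathbb E\big[1_{\mathcal G}1_{\mathcal G'}\det(I-\Delta\Delta')^{-d/2}\big]\le\mathbb E\Big[1_{\mathcal G}1_{\mathcal G'}\exp\Big(\tfrac d2\operatorname{tr}(\Delta\Delta')+\tfrac d2\|\Delta\Delta'\|_F^2\Big)\Big].$$
Here we used $-\log\det(I-B)\le\operatorname{tr}B+\|B\|_F^2$ for $\|B\|_F\le1/2$. On $\mathcal G\cap\mathcal G'$, by (4),
$$d\|\Delta\Delta'\|_F^2\le K\cdot\frac{d\gamma^2L}k\,(\gamma L)^2\Big(\frac1k+\frac L{k^2}\Big)\lesssim\frac1K .$$

Now fix $\Delta'$ satisfying $\mathcal G'$ and put $B=d\gamma\Delta'/(2k)$. Then $\frac d2\operatorname{tr}(\Delta\Delta')$ is a sum of $k$ independent copies of $g^\top Bg-\operatorname{tr}B$, with $g$ standard Gaussian. Its exponential has mean at most $\exp(2k\|B\|_F^2)$ provided that $\|B\|\le1/4$. This condition holds for large $K$, since
$$k\|B\|_F^2\le\sqrt K\,(d\gamma^2L/k)^2\le K^{-3/2}.$$
So $\mathbb E\Lambda^2\le1+O(1/K)$, while $\mathbb E\Lambda\ge1-O(K^{-1/2})$. The full likelihood ratio is at least $\Lambda$, and hence
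$$\mathrm{TV}(\mathsf H_1,\mathsf H_2)\le\mathbb E|1-\Lambda|\lesssim K^{-1/4}.\tag{6}$$

**Aligning the noise with the signal: $\mathsf H_2$ versus $\mathsf H_3$.** Fix the indices. For $r\in[0,1]$, replace $W'$ in $\mathsf H_2$ by $W_r=rW+\sqrt{1-r^2}\,W'$. The endpoints are $\mathsf H_2$ and $\mathsf H_3$. Let $p_r$ be the density of the answer matrix.

Fix a point $y\in\mathbb R^{d\times L}$. It determines the queries, so $U=U(y)$ is a constant in the following calculation. Let $\varphi_\sigma$ be the density of $\sigma Z$. Then
$$p_r(y)=\mathbb E\,\varphi_\sigma(y-M),\qquad M=\sqrt\kappa\,WU+\sqrt\eta\,W_r\Xi .$$
Given $\Xi$, the rows of $M$ are independent centred Gaussians with covariance
$$\Gamma=\kappa U^\top U+\eta\,\Xi^\top\Xi+r\sqrt{\kappa\eta}\,(U^\top\Xi+\Xi^\top U).$$
Let $F$ be $\varphi_\sigma$ or one of its derivatives. By the heat equation, varying $\Gamma$ at rate $\dot\Gamma$ changes $\mathbb E[F(y-M)\mid\Xi]$ at rate
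$$\tfrac12\sum_{a,b}\dot\Gamma_{ab}\,\mathbb E[(\mathcal D_{ab}F)(y-M)\mid\Xi].\tag{7}$$
All derivatives of $\varphi_\sigma$ are bounded, which justifies the differentiations below. Applying (7) to the parameter $r$ gives
$$\partial_rp_r(y)=\sqrt{\kappa\eta}\sum_{a,c}\mathbb E\big[\langle u_a,\xi_c\rangle\,(\mathcal D_{ac}\varphi_\sigma)(y-M)\big].$$

We now integrate by parts in the Gaussian vector $\xi_c$, in the direction $u_a$. Moving $\xi_c$ in that direction changes $\Gamma$ at rate $e_cw^\top+we_c^\top$, where
$$w_b=\eta\langle u_a,\xi_b\rangle+r\sqrt{\kappa\eta}\,\langle u_a,u_b\rangle.$$
A second application of (7) gives
$$\partial_rp_r(y)=\sum_{a,b,c}\mathbb E\big[J_{ab}\,(\mathcal D_{ac}\mathcal D_{cb}\varphi_\sigma)(y-M)\big],\qquad J=\frac{r\kappa^2}{\nu^2}U^\top U+\frac{\kappa^2}{2\nu^3}(U^\top\Xi+\Xi^\top U).$$
We have symmetrised $J$, as we may because $\sum_c\mathcal D_{ac}\mathcal D_{cb}$ is symmetric in $a$ and $b$.

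Take absolute values inside the expectation and integrate over $y$. Given $(W,W',\Xi)$, the function $y\mapsto\varphi_\sigma(y-M(y))$ is the density of the adaptive transcript. Under this density, $Z=(y-M(y))/\sigma$ is standard Gaussian, and the block $J_t$ depends only on $z_1,\dots,z_{t-1}$. Since $U$ has unit columns,
$$\|J\|_F\le\beta:=\frac{\kappa^2L}{\nu^2}+\frac{\kappa^2\sqrt L\,\|\Xi\|}{\nu^3}.$$
Apply Lemma C.2 conditionally on $(W,W',\Xi)$, and then use (3):
$$\int|\partial_rp_r(y)|\,dy\le\sigma^{-4}\,\mathbb E|H|\lesssim d\sqrt L\;\mathbb E\beta\lesssim\frac{\varepsilon_\star}{\nu^2}\Big(1+\frac{\sqrt{k/L}+1}{\nu}\Big).$$
The bracket is at most $3$, because $k=\nu^2\sqrt L$ and $\nu\ge1$. Integrating over $r$ and using (4) gives
$$\mathrm{TV}(\mathsf H_2,\mathsf H_3)\lesssim1/K.\tag{8}$$

**Assembling the bounds.** Choose $K$ so that the distances in (5), (6) and (8) sum to at most $0.04$. By Lemma C.1, under $\mathsf H_0$,
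$$\Pr\big[\varepsilon_{\rm LB}>K(1+\varepsilon_\star)+\log(200L)+2\big]\le0.06+0.04=0.1 .\qquad∎$$

## Appendix D. Proof of Theorem 5.2

Keep the notation $\kappa$, $x$ and $W_0$ of Appendix C, and put $h=\kappa\sqrt{dL}=\mu^2\sqrt{L/d}$.

**What calibration reveals.** Let $X$ collect the normalised calibration queries. Given the calibration transcript, the rows of $W_0$ are independent Gaussians with covariance $(I+\kappa XX^\top)^{-1}$. Let $B$ be the posterior mean of $\sqrt\kappa\,W_0$. By the law of total variance,
$$\mathbb E\|B\|_F^2=\kappa d\;\mathbb E\operatorname{tr}\big(I-(I+\kappa XX^\top)^{-1}\big)\le\kappa^2dL=h^2 .$$
With probability at least $0.99$ we have $\|B\|_F\le10h$. Fix such a transcript. Conditionally on it, an evaluation run on $x$ has marginal law $P_x=\mathcal N(Bx,v_xI)$ for some $v_x\in[1,1+\kappa]$.

**A common reference.** For $0\le j\le\lceil\kappa\sqrt d\,\rceil$, put $v_j=1+j/\sqrt d$ and $Q_j=\mathcal N(0,v_jI+BB^\top/h)$. Let $Q$ be the uniform mixture of these laws, of which there are at most $h+2$. In one dimension, for $q=(1+t)v$ with $t\ge0$,
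$$\log\int\frac{\mathcal N(\theta,v)^2}{\mathcal N(0,q)}=f(t)+\frac{\theta^2}{2q-v},\qquad f(t)=\log(1+t)-\tfrac12\log(1+2t).$$
Here $f(0)=0$ and $0\le f'(t)\le\min\{t,1\}$.

Choose $j$ with $v_x\le v_j\le v_x+d^{-1/2}$, and work in singular bases of $B$, with singular values $\beta_i$. In coordinate $i$ we have $t_i\le d^{-1/2}+\beta_i^2/h$, so $f(t_i)\le1/(2d)+\beta_i^2/h$. The mean term in that coordinate is at most $hx_i^2$. Summing over coordinates and using $Q\ge Q_j/(h+2)$ gives
$$\log\int\frac{P_x^2}{Q}\le h_1:=101h+\tfrac12+\log(h+2)\qquad\text{for every unit vector }x .$$

**Bounding the overlap.** Let $M'$ be the number of balanced sign vectors on the chosen groups. Let $N_u$ be the number of them whose overlap with a given guess equals $u$. By symmetry, $N_u$ does not depend on the guess. Put $p(v)=\sum_{u\ge v}N_u/M'$.

If the model were drawn from $Q$, independently of the sign vector, the overlap $V$ would satisfy $\Pr[p(V)\le\tau]\le\tau$. By Cauchy–Schwarz, in a real evaluation run this probability is at most $\sqrt{e^{h_1}\tau}$. Take $\tau=e^{-h_1}(100L)^{-2}$. By a union bound, with conditional probability at least $0.99$, the largest observed overlap $V_{\max}$ satisfies $p(V_{\max})>\tau$.

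**The reported bound.** Lemma 4.2 of [14] uses
$$\pi_\varepsilon(u)=\frac{N_ue^\varepsilon}{e^\varepsilon+M'-1},\qquad P_\varepsilon(v)=\sum_{u\ge v}\pi_\varepsilon(u).$$
With $L'\le L$ evaluation runs and observed mean or median $v$, the test rejects $\varepsilon$ when, respectively,
$$\inf_{\lambda\ge0}\Big(e^{-\lambda v}\sum_ue^{\lambda u}\pi_\varepsilon(u)\Big)^{L'}\le0.05\qquad\text{or}\qquad\binom{L'}{\lceil L'/2\rceil}P_\varepsilon(v)^{\lceil L'/2\rceil}\le0.05 .$$
The auditor reports half of the largest rejected value.

Suppose that $e^\varepsilon\ge2L/\tau$. Since $M'p(V_{\max})$ is a positive integer,
$$\frac1{P_\varepsilon(V_{\max})}\le\frac1{M'p(V_{\max})}+\frac{e^{-\varepsilon}}{p(V_{\max})}\le1+\frac1{2L}.$$
Because $v\le V_{\max}$, both test quantities are at least $(1+\frac1{2L})^{-L}\ge e^{-1/2}$. So this value of $\varepsilon$ is not rejected. With probability at least $0.98$, therefore,
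$$\varepsilon_{\rm LB}\le\log(2L/\tau)\lesssim h+\log2L .\qquad∎$$
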